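# Screening With Zero-Trees: When a Hierarchical Dictionary Can Be Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-tree speeds up sparse coding by dropping every codeword whose parent received zero weight. Unlike a screening test, this rule carries no guarantee that the dropped codewords were unused. We determine when it can be given one, for data on a $K$-dimensional manifold and an evenly spread dictionary of $m$ codewords. First, if only $s\le K$ parents may be active, safety requires a parent with order $m^{(K+1-s)/K}$ children. Second, when parents have at most $M$ children and $M$ is below that size, the best failure rate on a nondegenerate dictionary has order $M^{-s/(K+1-s)}$. Thin shells of codewords attain this rate, and for $s\ge2$ compact clusters cannot. Finally, $K+1$ active parents suffice: stage-wise lasso coding of random projections can then return the exact lasso solution for every data point after examining $O(\log m)$ codewords.

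## 1 Introduction

Suppose that a unit vector $\mathbf x\in\mathbb R^p$ is to be coded on a large dictionary $\mathbf B=[\mathbf b_1,\dots,\mathbf b_m]$ of unit codewords by solving

$$\tilde{\mathbf w}(\mathbf x)=\arg\min_{\mathbf w}\ \tfrac12\|\mathbf x-\mathbf{Bw}\|_2^2+\lambda\|\mathbf w\|_1,\qquad 0<\lambda<1. \tag{1}$$

Xiang, Xu and Ramadge [1] give two devices for shrinking this problem. The first is a family of sphere tests. These are *safe* in the sense of [2]: they remove only codewords whose weight in (1) is zero. The second is a hierarchy. The codewords are the leaves of a tree with $l$ levels, and each node at level $k<l$ carries a codeword in $\mathbb R^{d_k}$. Level $k$ solves a lasso for the normalized random projection $\mathbf T_k\mathbf x/\|\mathbf T_k\mathbf x\|$, and the levels are linked by the *zero-tree rule*

$$\text{a node has weight zero}\quad\Longrightarrow\quad\text{its children are given weight zero.} \tag{2}$$

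Safe tests have since been greatly refined [3, 4], and can dismiss a whole cluster of codewords at once [5]. Rule (2), by contrast, has been treated as a modeling assumption [1, 6]. We ask whether it too can be safe. Given $\mathbf B$, can the upper levels be chosen so that the leaves always receive exactly $\tilde{\mathbf w}(\mathbf x)$? If not, how often must the tree fail?

For data on a $K$-dimensional manifold, the obstacle is topological. Let $F(s,M)$ be the smallest possible failure rate when each parent has at most $M$ children and at most $s$ parents are selected, by any method. Under the assumptions of §2, we prove that for $1\le s\le K$,

$$F(s,M)\asymp M^{-\frac{s}{K+1-s}}\ \text{ if } M\le c\,m^{\frac{K+1-s}{K}},\qquad F(s,M)=0\ \text{ if } M\ge C\,m^{\frac{K+1-s}{K}}. \tag{3}$$

At $s=K+1$, the encoder of [1] can be made safe with bounded branching.

We proceed in three steps. First (§2), we use the dual geometry behind sphere tests to show that each codeword is active only near itself. Second (§3), we prove (3). The closest earlier result is the discrete waist theorem of Karasev [7] and Matdinov [8], which extends [9] and follows ideas of Gromov [10]. It forces a large color class in a grid coloring that has no point where $s+1$ colors meet. We need to count such points, and we prove the sharp count. Applied directly, the earlier theorem gives only $F\gtrsim M^{-K/(K+1-s)}$. Our matching construction has a precedent for $s=2$ in the shell-by-shell argument of [11] for local quantum codes, where the exponent $2/(K-1)$ also appears.

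Finally (§4), we build a safe tree from nets at decreasing scales, as in cover trees [12]. The nets are perturbed into general position, as in Delaunay meshing [13]; see [14] for a related link between sparse codes and Delaunay simplices. Logarithmic search alone could be obtained from a cover tree. What is new here is that lasso supports do the routing, with the smallest possible number of survivors per level.

## 2 Locating the Active Codewords

Let $\mathcal X\subset S^{p-1}$ be a compact smooth manifold of dimension $K\ge1$, possibly with boundary, and let $\mu$ be its normalized volume. We assume the scale indifference property of [1], which on the sphere means $\mathcal X\cap-\mathcal X=\emptyset$. Unmarked norms are Euclidean, and $\mathrm{Ball}(\mathbf x,r)$ is a closed ball.

**Definition 1.** *$\mathbf B$ is uniform at resolution $h$, with constant $\Lambda$, if every point of $\mathcal X$ is within $\Lambda h$ of a codeword, every codeword $\mathbf b_i$ is within $\Lambda h$ of a point $\mathbf x_i\in\mathcal X$, and every ball of radius $h$ contains at most $\Lambda$ codewords.*

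Throughout, $\mathbf B$ is uniform and $h$ is sufficiently small, so $m\asymp h^{-K}$. Positive constants $c,C$ may depend on $\mathcal X,\lambda,\Lambda$, but not on $h$, $M$, $l$ or the tree. We also assume that (1) has a unique solution for each $\mathbf x\in\mathcal X$, as it does for codewords in general position [15]. The map $\tilde{\mathbf w}$ is then bounded and has closed graph, so it is continuous.

The dual solution $\tilde{\boldsymbol\theta}=(\mathbf x-\mathbf B\tilde{\mathbf w})/\lambda$ is the projection of $\mathbf x/\lambda$ onto $\{\boldsymbol\theta:|\boldsymbol\theta^T\mathbf b_i|\le1\ \forall i\}$. Call $\mathbf b\in\{\pm\mathbf b_i\}$ *tight* if $\tilde{\boldsymbol\theta}^T\mathbf b=1$. If $\tilde w_i\ne0$, then $\mathrm{sign}(\tilde w_i)\mathbf b_i$ is tight. One codeword near $\mathbf x$ forces all tight codewords to be near $\mathbf x$. (The lemmas are proved in the supplemental material below.)

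**Lemma 1.** *For any dictionary of unit codewords, if some codeword is within distance $\rho<\sqrt{2(1-\lambda)}$ of the unit vector $\mathbf x$, then $\tilde{\mathbf w}\neq\mathbf 0$. Moreover, $\tilde{\boldsymbol\theta}$ and all tight signed codewords lie within $3\rho/\lambda$ of $\mathbf x$.*

Since $\mathcal X$ and $-\mathcal X$ are at positive distance, only positive signs occur for small $h$. Hence the *active regions* form an open cover of $\mathcal X$ by small sets:

$$U_i=\{\mathbf x\in\mathcal X:\tilde w_i(\mathbf x)\ne0\}\subset \mathrm{Ball}(\mathbf x_i,Ch). \tag{4}$$

**Definition 2.** *$\mathbf B$ has margin $\gamma\in[0,\frac13]$ if the sets $V_i=\{\mathbf x\in\mathcal X:\mathrm{dist}(\mathbf x,\mathcal X\setminus U_i)>\gamma h\}$ cover $\mathcal X$.*

Margin $0$ is automatic. A fixed positive margin is needed only to turn a count of failures into the probability in (3). Lemma 3 below supplies dictionaries with such a margin at every small resolution.

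## 3 The Failure Rate of a Zero-Tree

The nodes at any one level partition the leaves into groups of descendants. Given such a partition, let

$$E_s=\{\mathbf x\in\mathcal X:\text{the support of }\tilde{\mathbf w}(\mathbf x)\text{ meets more than }s\text{ groups}\}.$$

If the level keeps at most $s$ nodes, the tree fails on all of $E_s$, whatever its projections and internal codewords are. Outside $E_s$, some choice of $s$ nodes succeeds. We therefore define $F(s,M)$ as the minimum of $\mu(E_s)$ over partitions into groups of size at most $M$.

Small regions covering a square must meet three at a time somewhere. In dimension $K$, one expects $s+1$ regions to meet along a set of codimension $s$. The next lemma shows that this can be avoided only by using a large region. Divide $[0,H]^K$, with $H$ a positive integer, into unit cubes. A *cell* is a closed face of any dimension of one of these cubes.

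**Lemma 2.** *Let $1\le s\le K$. Take a finite open cover of $[0,H]^K$ in which each cell meets at most $N$ sets and each set meets at most $M$ cells. Let $Z$ be the number of cells containing a point that lies in more than $s$ sets. Then*

$$M+HZ\ \ge\ c_0H^{K+1-s},\qquad c_0=c_0(K,N)>0. \tag{5}$$

The case $Z=0$ is essentially the theorem of [7, 8]. The additional term gives the failure rate.

**Theorem 1.** *Let $1\le s\le K$ and $M\le c\,m^{(K+1-s)/K}$. For every partition into groups of size at most $M$, the set $E_s$ contains at least $c\,mM^{-s/(K+1-s)}$ points at mutual distance at least $h$. If $\mathbf B$ has margin $\gamma$, then*

$$\mu(E_s)\ge c\,\gamma^K M^{-s/(K+1-s)}.$$

*Proof.* For a group $g$, put $V_g=\bigcup_{i\in g}V_i$. Call a point *crowded* if it lies in more than $s$ of these sets. Every point of $\mathcal X$ within $\gamma h$ of a crowded point belongs to $E_s$.

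Fix a bi-Lipschitz copy of $[0,1]^K$ in $\mathcal X$ and divide it into $n^K$ cubes, where $n=\lceil1/h\rceil$. By (4) and uniformity, there is a constant $N$ such that each cell meets at most $N$ sets $V_i$ and each $V_i$ meets at most $N$ cells. Thus each $V_g$ meets at most $NM$ cells. Set

$$H=\left\lceil(2NM/c_0)^{1/(K+1-s)}\right\rceil.$$

The hypothesis on $M$ ensures $H\le n$. By Lemma 2, each block of side $H$ has at least $(c_0/2)H^{K-s}$ cells containing crowded points.

There are at least $(n/2H)^K$ blocks with disjoint interiors, and a cell belongs to at most $2^K$ of them. So at least $c\,n^KH^{-s}$ cells contain crowded points. A ball of radius $h$ meets boundedly many cells, so we can select $c\,n^KH^{-s}$ crowded points that are $h$-separated. Their $\gamma h$-neighborhoods in $\mathcal X$ are disjoint subsets of $E_s$, each of measure at least $c(\gamma h)^K$. □

This limits what incremental projections can achieve. A lasso in $\mathbb R^{d_k}$ always has a solution with at most $d_k$ nonzero weights [15]. Assume the solver returns one, which is automatic when the solution is unique.

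**Corollary 1.** *If a tree is safe and each of its $m_k$ nodes at level $k$ has $m/m_k$ leaf descendants, then $m_k\le C\,m^{(d_k-1)/K}$.*

For $d_k\le K$ this is Theorem 1 with $s=d_k$, and otherwise it is trivial. A node at level $k$ records the choices made at all earlier levels, yet the bound involves $d_k$ alone. The measurements taken at earlier levels cannot relax it.

The obvious way to form groups is to cluster nearby codewords. Clusters obey a stronger lower bound.

**Theorem 2.** *Let $1\le s\le K$ and let $\mathbf B$ have margin $\gamma$. If every group has diameter at most $\Delta h$, where $1\le\Delta\le c/h$, then $\mu(E_s)\ge c\,\gamma^K\Delta^{-s}$.*

*Proof.* In the preceding proof, take $H=\lceil C\Delta\rceil$ so that no $V_g$ meets opposite faces of a block. Lebesgue's covering theorem [16] states that if no member of a finite open cover of an $s$-cube meets opposite faces, then some point lies in $s+1$ members. Hence each of the $(H+1)^{K-s}$ parallel $s$-dimensional grid sections of a block contains a crowded point. The remaining count is unchanged. □

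Clusters of $M$ codewords with $\Delta\asymp M^{1/K}$ therefore fail at rate at least $c\gamma^KM^{-s/K}$. To see how to do better, take $K=s=2$. Divide the surface into patches about $M$ codewords wide, and peel each patch into rings of constant thickness. Each ring has $O(M)$ codewords. Adjacent rings meet only in pairs, so failures are confined to the corners of the patches. The rate falls from $M^{-1}$ to $M^{-2}$. The next proof does this in every dimension.

**Theorem 3.** *For $1\le s\le K$ and $M\ge1$, we have $F(s,M)\le CM^{-s/(K+1-s)}$. If $M\ge Cm^{(K+1-s)/K}$, then $F(s,M)=0$.*

*Proof.* Fix a smooth triangulation of $\mathcal X$ [17]. For an integer $q\ge1$, edgewise subdivision [18] cuts each simplex compatibly into $q^K$ simplices, with boundedly many shapes after scaling by $q$. Each vertex then belongs to boundedly many simplices. Let $\beta_v(\mathbf x)$ be the barycentric coordinate of $\mathbf x$ at vertex $v$. On each simplex, $\beta$ multiplies distances by a factor comparable to $q$. By (4),

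$$\mathbf x\in U_i\ \Longrightarrow\ \|\beta(\mathbf x)-\beta(\mathbf x_i)\|_\infty\le\epsilon:=C_1qh. \tag{6}$$

We will choose $q$ so that $\epsilon\le1$.

*Labels.* Write $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$ for the sorted coordinates, and define

$$u_v(\mathbf x)=\frac{(\beta_v(\mathbf x)-\beta_{(s)}(\mathbf x))_+}{4s^2\epsilon},\qquad \kappa(\mathbf x,\alpha)=\big(\lfloor u_v(\mathbf x)+\alpha\rfloor\big)_v,\quad \alpha\in[0,1).$$

At most $s-1$ entries of $u(\mathbf x)$ are nonzero, so $\kappa(\mathbf x,\cdot)$ takes at most $s$ values. With $\alpha$ uniform, label codeword $i$ by a most likely value $\kappa_i$ of $\kappa(\mathbf x_i,\alpha)$. This value has probability at least $1/s$. If $\mathbf x\in U_i$, then (6) gives

$$\Pr\{\kappa(\mathbf x,\alpha)\ne\kappa(\mathbf x_i,\alpha)\}\le\|u(\mathbf x)-u(\mathbf x_i)\|_1\le\frac{2(s-1)\cdot2\epsilon}{4s^2\epsilon}<\frac1s.$$

So $\kappa_i$ is among the values of $\kappa(\mathbf x,\cdot)$. The codewords active at $\mathbf x$ therefore carry at most $s$ labels.

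*Groups.* Each nonzero label defines a group. Split the codewords labeled zero according to $I(\mathbf x_i)$, the set of vertices with the $s$ largest coordinates, breaking ties arbitrarily.

Fix a label, a simplex and an ordering of its coordinates. The label confines the $s-1$ independent differences $\beta_{(j)}-\beta_{(s)}$, $j<s$, to intervals of length $8s^2\epsilon$. The resulting region is covered by $C\epsilon^{-(K+1-s)}$ sets of barycentric diameter $\epsilon$. Each has diameter $O(h)$ in $\mathcal X$, so it accounts for boundedly many codewords.

Every group occupies boundedly many simplices. Indeed, a label with positive entry at $v$ occurs only in simplices containing $v$, and a zero-label group with set $I$ occurs only in simplices containing a vertex of $I$. Thus all groups have size at most $C_2\epsilon^{-(K+1-s)}$. When $q=1$ the total number of simplices is bounded, so we may take $C_2$ large enough that this also bounds the unsplit zero class.

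*Failures.* At $\mathbf x$, select the groups named by the values of $\kappa(\mathbf x,\cdot)$, using $I(\mathbf x)$ for the value zero. An active codeword $i$ is missed only if $\kappa_i=0$ and $I(\mathbf x_i)\ne I(\mathbf x)$. By (6), these two conditions imply, respectively,

$$\beta_{(1)}(\mathbf x)-\beta_{(s)}(\mathbf x)\le(4s^2+2)\epsilon,\qquad \beta_{(s)}(\mathbf x)-\beta_{(s+1)}(\mathbf x)\le2\epsilon.$$

The $s+1$ largest coordinates then agree to within $C\epsilon$. This happens on at most a fraction $C\epsilon^s$ of each simplex.

*Choice of $q$.* Put $\epsilon_0=(C_2/M)^{1/(K+1-s)}$. If $\epsilon_0\le C_1h$, take $q=1$ and leave the zero class unsplit. There are then no failures, which proves the second claim. If $C_1h<\epsilon_0\le\frac12$, take $q=\lceil\epsilon_0/(C_1h)\rceil$. Then $\epsilon_0\le\epsilon\le2\epsilon_0$, so groups have size at most $M$ and the failure rate is at most $C\epsilon_0^s$. If $\epsilon_0>\frac12$, then $M$ is bounded and the first claim is trivial. □

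Theorems 1 and 3 together prove (3).

## 4 Building a Safe Hierarchical Dictionary

By Theorem 1, a safe tree with bounded branching must allow at least $K+1$ active nodes at the level above the leaves. We now attain this number using only the stage-wise lasso encoder. As in [1], let $S(\mathcal X)=\{t\mathbf x:\mathbf x\in\mathcal X,\ |t|\le1\}$.

**Definition 3.** *A matrix $\mathbf T\in\mathbb R^{d\times p}$ with orthonormal rows is $D$-faithful if $\|\mathbf{Tz}-\mathbf{Tz}'\|\ge\|\mathbf z-\mathbf z'\|/D$ for all $\mathbf z,\mathbf z'\in S(\mathcal X)$.*

The distance preservation hypothesis of [1, Theorem 1] implies this property. By Whitney's dimension count, a uniformly random $\mathbf T$ with $d\ge2K+2$ has it almost surely for some finite $D$. Indeed, every limit of normalized chords of $S(\mathcal X)$ lies in the span of two points of $\mathcal X$, or of a point and a tangent vector there. These unit vectors form families of dimension at most $2K+1$, which $\ker\mathbf T$ almost surely misses. On a sufficiently small patch around $\mathbf x_0$, $d=K+1$ suffices, because all normalized chords are close to the span of $\mathbf x_0$ and its tangent space.

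We need only a few properties of the projected data. Call a compact set $\mathcal Y\subset S^{d-1}$, carrying a measure $\nu$, *$K$-regular with constant $L$* if, for all $\mathbf y\in\mathcal Y$ and $0<r\le1/L$:

- **(a)** $\mathrm{dist}(\mathcal Y,-\mathcal Y)\ge1/L$;
- **(b)** $r^K/L\le\nu(\mathrm{Ball}(\mathbf y,r))\le Lr^K$;
- **(c)** $\mathcal Y\cap \mathrm{Ball}(\mathbf y,r)$ lies within $Lr^2$ of a $K$-plane through $\mathbf y$;
- **(d)** each point of $\mathcal Y\cap \mathrm{Ball}(\mathbf y,r)$ is joined to $\mathbf y$ by a path in $\mathcal Y$ of length at most $Lr$.

The manifold $\mathcal X$ is $K$-regular. For a $D$-faithful $\mathbf T$, the map $f(\mathbf x)=\mathbf{Tx}/\|\mathbf{Tx}\|$ has first and second derivatives bounded in terms of $D$ near $\mathcal X$. Also, $f(\mathbf x)\pm f(\mathbf x')=\mathbf T(t\mathbf x\pm t'\mathbf x')$ with $t,t'\ge1$, so

$$\|f(\mathbf x)\pm f(\mathbf x')\|\ge\|\mathbf x\pm\mathbf x'\|/D.$$

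Thus $f$ is bi-Lipschitz, and $f(\mathcal X)$ with the image of $\mu$ is $K$-regular with a constant depending only on $\mathcal X$ and $D$.

A parent must remain active wherever its children are needed. The next lemma provides such parents without sacrificing sparsity.

**Lemma 3.** *There are $r_0,\gamma_0>0$, depending only on $K,L,\lambda$, with the following property. If $\mathcal Y$ is $K$-regular with constant $L$ and $r\le r_0$, then $\mathcal Y$ contains an $r/2$-separated, $2r$-dense dictionary $\mathbf A$ such that, for every $\mathbf y\in\mathcal Y$:*

1. *the lasso for $\mathbf y$ on $\mathbf A$ has a unique solution, which is nonnegative and has at most $K+1$ nonzero weights;*
2. *some codeword is active at every point of $\mathcal Y\cap \mathrm{Ball}(\mathbf y,\gamma_0r)$.*

In the next theorem, constants may also depend on $D$. No margin is assumed for $\mathbf B$.

**Theorem 4.** *Let $2\le l\le c\log m$ and let $\mathbf T_1,\dots,\mathbf T_{l-1}$ be $D$-faithful. There is an $l$-level tree with leaves $\mathbf B$ and unit internal codewords such that:*

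1. *for every $\mathbf x\in\mathcal X$, stage-wise lasso coding under rule (2) returns $\tilde{\mathbf w}(\mathbf x)$;*
2. *at most $K+1$ weights are nonzero at each level $k<l$;*
3. *the first level has at most $Cm^{1/l}$ nodes, and each node has at most $Cm^{1/l}$ children.*

*Hence at most $Clm^{1/l}$ codewords enter the $l$ lasso problems. For $l=\lfloor c\log m\rfloor$, this is $O(\log m)$.*

*Proof.* Put $r_k=h^{k/l}$ and $f_k(\mathbf x)=\mathbf T_k\mathbf x/\|\mathbf T_k\mathbf x\|$. By taking $c$ small, we can make $1/r_1=r_{k-1}/r_k=h^{-1/l}$ exceed any given constant. For $k<l$, let $\mathbf A_k$ be the dictionary of Lemma 3 for $f_k(\mathcal X)$ at scale $r_k$.

For $\mathbf a\in\mathbf A_k$, put $\mathbf x_{\mathbf a}=f_k^{-1}(\mathbf a)$. Let $U_{\mathbf a}$ be the set of $\mathbf x$ for which $\mathbf a$ is active in the lasso for $f_k(\mathbf x)$ on *all* of $\mathbf A_k$. Lemma 1 gives $U_{\mathbf a}\subset \mathrm{Ball}(\mathbf x_{\mathbf a},Cr_k)$. For leaves, the same inclusion is (4).

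Consider a node $\mathbf a$ at level $k\ge2$. By Lemma 3, some node $\mathbf a'$ at level $k-1$ is active throughout $\mathcal X\cap \mathrm{Ball}(\mathbf x_{\mathbf a},c'r_{k-1})$, for a constant $c'>0$. Make $\mathbf a'$ the parent of $\mathbf a$. Since $r_{k-1}/r_k$ is large,

$$U_{\mathbf a}\subset U_{\mathbf a'}. \tag{7}$$

Also $\mathbf x_{\mathbf a}\in U_{\mathbf a'}\subset \mathrm{Ball}(\mathbf x_{\mathbf a'},Cr_{k-1})$. By separation, or by uniformity at the leaves, $\mathbf a'$ has at most $C(r_{k-1}/r_k)^K\le Cm^{1/l}$ children. The first level has at most $Cr_1^{-K}\le Cm^{1/l}$ nodes.

We show by induction that every level returns its unrestricted solution. Level 1 has no restriction. If level $k-1$ returns its unrestricted solution, then (7) shows that rule (2) retains the whole support of the unrestricted solution at level $k$. That solution is therefore also the unique restricted minimizer. This proves the first two claims. □

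The projections may have mutually orthogonal rows, as in [1], or may be reused when the available rows run out. If equal branching is desired, the tree can be padded with zero codewords.

The same construction shows that lasso routing can attain the group size in Theorem 1 when $2\le d\le K$. Suppose the normalized projection $f$ is a submersion of $\mathcal X$ into a closed cap of $S^{d-1}$ smaller than a hemisphere. Apply Lemma 3 to this $(d-1)$-regular cap with $r=Ch$, and assign parents as above. The resulting two-level tree is safe and has at most $d$ active parents. The points $\mathbf x_i$ of each group lie in the preimage of a ball of radius $O(h)$, so the group has $O(m^{(K+1-d)/K})$ codewords.

## 5 Examples

The table gives the orders of magnitude proved above, for dictionaries with a fixed positive margin. The two failure columns apply when $M$ is below the size in the last column.

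| $K$ | Active parents $s$ | Optimal failure rate | Lower bound for clusters | Group size needed for safety |
|---|---|---|---|---|
| 1 | 1 | $M^{-1}$ | $M^{-1}$ | $m$ |
| 2 | 1 | $M^{-1/2}$ | $M^{-1/2}$ | $m$ |
| 2 | 2 | $M^{-2}$ | $M^{-1}$ | $m^{1/2}$ |
| 3 | 2 | $M^{-1}$ | $M^{-2/3}$ | $m^{2/3}$ |
| 3 | 3 | $M^{-3}$ | $M^{-1}$ | $m^{1/3}$ |

**A rotating object.** The rotation experiment in [1] is naturally modeled by a smooth closed curve. A tree that follows one branch fails near the endpoints of its groups. Two active nodes and four random measurements per level suffice for exact coding at every resolution.

**Two pose parameters.** On a surface, a safe tree with two active parents needs a group of order $\sqrt m$. Allowing a third active parent reduces the required group size to a constant.

## 6 Conclusion

For manifold data, the zero-tree rule can be safe with bounded branching exactly when $K+1$ nodes may remain active. Below this threshold, (3) gives the best failure rate up to constants, and for $s\ge2$ thin shells outperform clusters.

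The constants are not optimized and may grow rapidly with $K$. Two questions remain open. Theorem 3 selects its shells by an explicit rounding rule, and we have not shown that lasso routing attains the same nonzero failure rate. Also, while the sparsity threshold is exact, we have only placed the necessary projection dimension for a general manifold between $K+1$ and $2K+2$.

## References

[1] Z. J. Xiang, H. Xu, and P. J. Ramadge. Learning sparse representations of high dimensional data on large scale dictionaries. In *Advances in Neural Information Processing Systems*, 2011.

[2] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. arXiv:1009.3515, 2010.

[3] Z. J. Xiang, Y. Wang, and P. J. Ramadge. Screening tests for lasso problems. arXiv:1405.4897, 2014.

[4] O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. arXiv:1505.03410, 2015.

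[5] C. Herzet and A. Drémeau. Joint screening tests for LASSO. arXiv:1710.09809, 2017.

[6] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. arXiv:1009.2139, 2010.

[7] R. N. Karasev. An analogue of Gromov's waist theorem for coloring the cube. *Discrete & Computational Geometry*, 49, 2013.

[8] M. Matdinov. Size of components of a cube coloring. *Discrete & Computational Geometry*, 50, 2013.

[9] J. Matoušek and A. Přívětivý. Large monochromatic components in two-colored grids. *SIAM Journal on Discrete Mathematics*, 22, 2008.

[10] M. Gromov. Filling Riemannian manifolds. *Journal of Differential Geometry*, 18, 1983.

[11] S. Bravyi, D. Poulin, and B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Physical Review Letters*, 104:050503, 2010.

[12] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *International Conference on Machine Learning*, 2006.

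[13] J.-D. Boissonnat, R. Dyer, and A. Ghosh. Delaunay stability via perturbations. *International Journal of Computational Geometry & Applications*, 24, 2014.

[14] M. Mueller, J. M. Murphy, and A. Tasissa. Locality regularized reconstruction: structured sparsity and Delaunay triangulations. arXiv:2405.00837, 2024.

[15] R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

[16] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[17] J. H. C. Whitehead. On $C^1$-complexes. *Annals of Mathematics*, 41, 1940.

[18] H. Edelsbrunner and D. R. Grayson. Edgewise subdivision of a simplex. *Discrete & Computational Geometry*, 24, 2000.

## Supplemental Material

### A Proof of Lemma 1

Let $\mathbf b_*$ be the nearby codeword and put $t=\mathbf x^T\mathbf b_*$. Then $t\ge1-\rho^2/2>\lambda$, so $\tilde{\mathbf w}\ne\mathbf 0$. Put $\mathbf e=\tilde{\boldsymbol\theta}-\mathbf b_*$. Dual feasibility gives $\mathbf b_*^T\mathbf e\le0$.

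The point $\mathbf b_*$ is itself dual feasible. The projection inequality therefore gives $(\mathbf x/\lambda-\tilde{\boldsymbol\theta})^T\mathbf e\ge0$, and so

$$\|\mathbf e\|^2\le(t/\lambda-1)\,\mathbf b_*^T\mathbf e+(\mathbf x-t\mathbf b_*)^T\mathbf e/\lambda\le\rho\|\mathbf e\|/\lambda.$$

Thus $\|\mathbf e\|\le\rho/\lambda$. For a tight $\mathbf b$,

$$\tfrac12\|\mathbf b-\mathbf b_*\|^2=1-\mathbf b^T\mathbf b_*=\mathbf b^T\mathbf e\le(\mathbf b-\mathbf b_*)^T\mathbf e.$$

Hence $\|\mathbf b-\mathbf b_*\|\le2\rho/\lambda$, and the triangle inequality finishes the proof. □

### B Proof of Lemma 2

The descending filling argument follows [7, 8, 10]. The additional step is to fill all overlaps of more than $s$ sets with one common linear operator. These fillings are automatically compatible, so together they cost only one factor of $H$.

We use cellular cochains modulo 2. Write $\delta$ for the coboundary and $|\phi|$ for the number of cells on which $\phi$ is nonzero.

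**Filling operators.** For each grid vertex $o$ we construct a linear map $P_o$, lowering degree by one, such that for every cochain $\phi$ of positive degree,

$$\delta P_o\phi+P_o\delta\phi=\phi,\qquad \mathbb E_o|P_o\phi|\le2KH|\phi|, \tag{8}$$

where $o$ is uniform.

On the $i$th coordinate interval, let $\pi_i$ send every vertex to $o_i$, and let $J_i$ send a vertex to the path joining it to $o_i$. Both maps send edges to zero. Then $\partial J_i+J_i\partial=\mathrm{id}+\pi_i$. Put

$$J=\sum_{i=1}^K\pi_1\otimes\cdots\otimes\pi_{i-1}\otimes J_i\otimes\mathrm{id}\otimes\cdots\otimes\mathrm{id}.$$

The sum for $\partial J+J\partial$ telescopes to $\mathrm{id}+\pi_1\otimes\cdots\otimes\pi_K$, which is the identity in positive degree. Let $P_o$ be the transpose of $J$.

A given cell can occur in the image of the $i$th summand only if its first $i-1$ factors are $o_1,\dots,o_{i-1}$. This has probability at most $(H+1)^{-(i-1)}$. When it happens, the cell occurs in the images of at most $(H+1)^i$ cells. Summing over $i$ proves (8).

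**Overlap cochains.** Denote the cover by $\{V_g\}$. Subdivide the grid into simplices so finely that the closed star of each vertex lies in some $V_g$, and label the vertex by such a $g$. For a set $\sigma$ of $j+1$ labels and a $j$-cell $e$ of the original grid, let $\phi_\sigma(e)$ be the parity of the number of $j$-simplices in $e$ whose label set is $\sigma$. Cochains of degree above $K$ are zero.

A $(j+1)$-simplex has an odd number of facets labeled $\sigma$ exactly when its labels are $\sigma\cup\{g\}$ for some $g\notin\sigma$. Interior facets cancel, and every vertex has one label. Therefore

$$\delta\phi_\sigma=\sum_{g\notin\sigma}\phi_{\sigma\cup g},\qquad\sum_g\phi_{\{g\}}=1. \tag{9}$$

If $\phi_\sigma(e)\ne0$, then $e$ contains a point of $\bigcap_{g\in\sigma}V_g$. Hence

$$\sum_{\sigma\ni g}|\phi_\sigma|\le2^NM\ \text{ for each } g,\qquad\sum_{|\sigma|=s+1}|\phi_\sigma|\le2^NZ. \tag{10}$$

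**Descent.** For $|\sigma|\ge2$ we construct cochains $\psi_\sigma$ of degree $|\sigma|-2$ such that

$$\delta\psi_\sigma=z_\sigma,\qquad\text{where}\quad z_\sigma:=\phi_\sigma+\sum_{g\notin\sigma}\psi_{\sigma\cup g}. \tag{11}$$

We define $z_\sigma$ by the same formula when $|\sigma|=1$.

For all $|\sigma|\ge s+1$, put $\psi_\sigma=P_o\phi_\sigma$ with the *same* vertex $o$. Then (11) follows from (8), (9) and linearity. By (8) and (10), we can choose $o$ so that

$$\sum_{|\sigma|=s+1}|\psi_\sigma|\le2KH\cdot2^NZ. \tag{12}$$

Now let $1\le|\sigma|\le s$, and suppose (11) holds for larger sets. Then

$$\delta z_\sigma=\sum_{g\notin\sigma}\phi_{\sigma\cup g}+\sum_{g\notin\sigma}\Big(\phi_{\sigma\cup g}+\sum_{g'\notin\sigma\cup g}\psi_{\sigma\cup g\cup g'}\Big)=0,$$

because every term appears twice. If $|\sigma|\ge2$, choose a vertex $o(\sigma)$ for which $\psi_\sigma=P_{o(\sigma)}z_\sigma$ satisfies $|\psi_\sigma|\le2KH|z_\sigma|$. By (8), this continues the induction.

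**Counting.** Each $z_{\{g\}}$ has degree zero and zero coboundary, so it is constant. By (9), these constants sum to $1$, since each $\psi_{\{g,g'\}}$ appears twice. Fix $g$ with $z_{\{g\}}\equiv1$, and put

$$Q_j=\sum_{\sigma\ni g,\ |\sigma|=j}|z_\sigma|.$$

Then $Q_1=(H+1)^K$. On the other hand, (10)–(12) give

$$Q_s\le2^N(M+2sKHZ),\qquad Q_j\le2^NM+2jKH\,Q_{j+1}\quad(1\le j<s).$$

Thus $H^K\le C(K,N)\,H^{s-1}(M+HZ)$, which is (5). □

### C Proof of Lemma 3

Here constants depend only on $K,L,\lambda$, and $r$ is sufficiently small. Put $R=6/\lambda$.

**Choosing the codewords.** Take a maximal $r$-separated set $\mathbf y_1,\mathbf y_2,\dots$ in $\mathcal Y$. We choose $\mathbf a_j\in\mathcal Y\cap \mathrm{Ball}(\mathbf y_j,r/4)$ in turn. Any such choice is $r/2$-separated and $2r$-dense.

By (b), boundedly many earlier codewords lie within $(2R+1)r$ of $\mathbf y_j$. From these, form all affine hulls of at most $K$ points. Also form all circumspheres of $K+1$ affinely independent points, each taken inside the affine hull of those points.

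Each of these objects is a flat or a round sphere of dimension at most $K-1$. For $0<\eta<1/4$, its part in $\mathrm{Ball}(\mathbf y_j,r)$ is covered by $C\eta^{1-K}$ balls of radius $\eta r$. By (b), the points of $\mathrm{Ball}(\mathbf y_j,r/4)$ within $\eta r$ of any of the objects have total measure at most $C\eta r^K$. Fix $\eta$ small enough that this is less than $(r/4)^K/L$, and choose $\mathbf a_j$ outside that set.

**At most $K+1$ codewords are tight.** Fix $\mathbf y\in\mathcal Y$, with dual solution $\boldsymbol\theta$. By Lemma 1, $\boldsymbol\theta$ and all tight signed codewords lie in $\mathrm{Ball}(\mathbf y,Rr)$. By (a), their signs are positive. List them as $\mathbf v_0,\mathbf v_1,\dots$ in the order in which they were chosen.

For $1\le j\le K$, the point $\mathbf v_j$, if it exists, is more than $\eta r$ from the affine hull of its predecessors. The edges $\mathbf v_1-\mathbf v_0,\dots,\mathbf v_j-\mathbf v_0$ thus span a parallelepiped of volume at least $(\eta r)^j$, and each has length at most $2Rr$. It follows that

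$$\Big\|\sum_{i=1}^j\alpha_i(\mathbf v_i-\mathbf v_0)\Big\|\ge cr\|\boldsymbol\alpha\|\quad\text{for all }\boldsymbol\alpha\in\mathbb R^j. \tag{13}$$

Suppose that $\mathbf v=\mathbf v_{K+1}$ exists. Let $\Pi$ be the affine hull of $\mathbf v_0,\dots,\mathbf v_K$. By (c), all $K+2$ points lie within $Cr^2$ of a $K$-plane through $\mathbf v_0$. By (13), the projections of the first $K$ edges form a basis of that plane, in which the projection of $\mathbf v-\mathbf v_0$ has bounded coefficients. Hence $\mathrm{dist}(\mathbf v,\Pi)\le Cr^2$.

All tight codewords have squared distance $\|\boldsymbol\theta\|^2-1$ from $\boldsymbol\theta$. The projection $\mathbf o$ of $\boldsymbol\theta$ onto $\Pi$ is therefore the circumcenter of $\mathbf v_0,\dots,\mathbf v_K$. Their circumradius $\varrho$ is at least $r/4$. Let $\mathbf v'$ be the projection of $\mathbf v$ onto $\Pi$. By Pythagoras,

$$\big|\|\mathbf v'-\mathbf o\|^2-\varrho^2\big|\le\|\mathbf v-\mathbf v'\|^2+2\|\mathbf v-\mathbf v'\|\,\|\boldsymbol\theta-\mathbf o\|\le Cr^3.$$

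So $\mathbf v$ lies within $Cr^2<\eta r$ of the circumsphere, contrary to its choice.

**Uniqueness and stability.** Let $\mathbf V$ be the matrix of tight codewords. Since $\boldsymbol\theta^T\mathbf v_i=1$ and $\|\boldsymbol\theta\|\le2$, we have $|\sum_i\alpha_i|\le2\|\mathbf V\boldsymbol\alpha\|$. Consequently,

$$\Big\|\sum_{i\ge1}\alpha_i(\mathbf v_i-\mathbf v_0)\Big\|\le3\|\mathbf V\boldsymbol\alpha\|.$$

These two bounds and (13) give $\|\mathbf V\boldsymbol\alpha\|\ge cr\|\boldsymbol\alpha\|$. All lasso solutions are supported on the tight codewords and have the same fit $\mathbf y-\lambda\boldsymbol\theta$. The solution $\mathbf w(\mathbf y)$ is therefore unique, and hence continuous on $\mathcal Y$.

On its support $S$, the solution equals $(\mathbf A_S^T\mathbf A_S)^{-1}(\mathbf A_S^T\mathbf y-\lambda\mathbf 1)$. Thus $\mathbf w$ is a continuous selection from finitely many affine maps, each with Lipschitz constant at most $C/r$. Along any path in $\mathcal Y$, it is therefore $C/r$-Lipschitz with respect to length. Finally,

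$$\|\mathbf w(\mathbf y)\|_1\ge\|\mathbf y-\lambda\boldsymbol\theta\|\ge1-\lambda(1+Rr)\ge(1-\lambda)/2.$$

Some weight is thus at least $(1-\lambda)/(2K+2)$. By (d), it remains positive throughout $\mathcal Y\cap \mathrm{Ball}(\mathbf y,\gamma_0r)$ for a sufficiently small constant $\gamma_0$. □
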